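# The Duality Gap of Spiking Neural Network Training at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-decay training of a parallel spiking neural network is known to have zero duality gap once the number $K$ of subnetworks exceeds the number of samples times the number of outputs. We determine the worst-case gap below this threshold, up to logarithmic factors. For smooth convex losses it is $\widetilde\Theta(K^{-1-1/\nu})$, and for Lipschitz convex losses it is $\widetilde\Theta(K^{-1/2-1/(2\nu)})$. With $d$ input channels, $\nu=d$ for recurrent threshold networks and for spiking networks with fixed leaks, and $\nu=d+1$ when the leaks are trained. The exponent is thus independent of the time horizon, the depth and the layer widths. The upper bounds are also uniform in the number of samples and outputs, and a simple pruning procedure attains them. The lower bounds already hold with $O(K\log K)$ samples, and we show that logarithmic factors are unavoidable in deep networks.

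## 1 Introduction

Spiking Neural Networks (SNNs) process a sequence through binary spikes, most often generated by Leaky-Integrate-and-Fire (LIF) neurons. Their training objective is piecewise constant in the hidden weights, so it is hard to say how far a trained network is from optimal.

Anonymous (2026) addresses this through convex duality. Their main theorem concerns $K$ parallel recurrent threshold or LIF subnetworks trained on $n$ samples with $d_{\rm out}$ outputs. It states that training has the same value as its convex dual whenever $K\ge nd_{\rm out}+1$. This width grows with the dataset, and the theorem gives no bound on the gap when $K$ is too small for equality. Their addition experiments, for example, use $K=2$ and thousands of samples.

We replace the threshold by a sharp rate valid for every $K\ge2$. For smooth losses, sampling subnetworks from the convex optimum gives a gap of order $1/K$. The known refinements of sampling improve the exponent by the reciprocal of a dimension, either that of a whole subnetwork or that of a whole input sequence. We show that the relevant dimension is that of a single threshold comparison, made by one first-layer neuron at one timestep.

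The paper makes three contributions.

- **Theory.** For smooth losses the gap is $\widetilde O(K^{-1-1/\nu})$, with $\nu\in\{d,d+1\}$, on every dataset (Theorem 3.2). So $\widetilde O(\varepsilon^{-\nu/(\nu+1)})$ subnetworks give gap $\varepsilon$, however large $n$ and $d_{\rm out}$ are.
- **Algorithm.** Such a network is obtained from a convex optimum by repeated eigenvector computations (§3.4).
- **Sharpness.** The exponent is optimal for every architecture with at least three timesteps. In deep networks with a long enough horizon, the power of $\log K$ must grow at least linearly with the first hidden width (Theorem 4.1).

## 2 Related Works

### 2.1 Convex Training of Threshold and Spiking Networks

Ergen et al. (2023) reduce weight-decay training of parallel feedforward threshold networks to a Lasso. Anonymous (2026) extends this to recurrent and LIF networks. Udupi et al. (2026) state the same width condition and add a guarantee for randomly sampled dictionaries of shallow networks, which requires at least of order $n\log n$ sampled patterns. For general multi-branch networks, Zhang et al. (2019) bound a normalized duality gap by $O(1/K)$ using the Shapley–Folkman lemma.

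### 2.2 Sparse Approximation of Convex Combinations

Maurey's argument approximates a convex combination by $K$ terms with squared error $O(1/K)$ (Pisier, 1981; Barron, 1993). Makovoz (1996) improves this to $K^{-1-1/V}$ for dictionaries with $L^2$ covering numbers $O(\varepsilon^{-2V})$. Siegel & Xu (2024) extend that result and prove the exponent sharp for single halfspaces. Discrepancy bounds (Matoušek, 1995; Bach, 2017; Ma et al., 2022) give similar gains in terms of the input dimension.

For first hidden width $m_1$ and horizon $T$, these methods lead to exponents $1+1/V$ and $1+1/(dT)$. Here $V$ can be of order $d\min\{m_1,T\}$ or more, since a deep subnetwork can compute a product of order $\min\{m_1,T\}$ independent halfspaces (Lemma C.2). Our exponent is $1+1/d$ or $1+1/(d+1)$ for all $m_1$ and $T$.

The main borrowed idea comes from multi-level range searching, where a conjunction of predicates has essentially the exponent of its hardest predicate (Matoušek, 1992; Agarwal et al., 2022). We implement it with polynomial partitions (Guth & Katz, 2015; Agarwal et al., 2013). Our rounding follows Beck & Fiala (1981) and Deville & Tillé (2004), with directions chosen spectrally as in Larsen (2019). We also use the kernel view of the group Lasso (Bach, 2008) and low-degree interpolation on VC classes (Smolensky, 1997). The lower bound starts from a variant of the halfspace discrepancy inequality of Alexander (1990), proved by the Fourier method (Beck & Chen, 1987).

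## 3 The Duality Gap at Every Width

### 3.1 Notation and Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\sigma(u)=\mathbb I\{u\ge0\}$. Logarithms are in base 2. An input is a sequence $x=(x^1,\dots,x^T)$ in $\mathbb R^d$. A subnetwork has hidden layers $l\in[L-1]$ of widths $m_l$, and we put $m=m_{L-1}$, $S_0^t=x^t$ and $S_l^0=0$. A recurrent threshold layer obeys

$$S_l^t=\sigma(S_{l-1}^tP_{l,\rm in}+S_l^{t-1}P_{l,\rm rec}),$$

and an LIF layer obeys

$$U_l^t=S_{l-1}^tP_{l,\rm in}+U_l^{t-1}B_l-S_l^{t-1}R_l,\qquad S_l^t=\sigma(U_l^t).$$

The diagonal matrices $B_l$ and $R_l$ hold the leaks and the resets. Resets are positive and may be prescribed or trained. Initial potentials $U_l^0$ may be zero or trained. We treat three families.

| Family | $\nu$ | $q$ |
|---|---|---|
| Recurrent threshold | $d$ | $m_1(d+m_1)$ |
| LIF, leaks prescribed in $(0,1)$ and shared by the subnetworks | $d$ | $m_1(d+3)$ |
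| LIF, leaks trained in $[0,1)$ | $d+1$ | $m_1(d+3)$ |

A *witness* $\omega$ is a choice of the hidden parameters of one subnetwork. On training inputs $x_1,\dots,x_n$ it produces the matrix $\Phi(\omega)\in\{0,1\}^{n\times m}$ of final spikes $S_{L-1}^T$. We study the reduced weight-decay problem of Anonymous (2026) with Euclidean norms,

$$p^K=\min_{\omega_k,\;P_k\in\mathbb R^{m\times d_{\rm out}}}\ \mathcal L\Big(\sum_{k=1}^K\Phi(\omega_k)P_k\Big)+\beta_{\rm reg}\sum_{k=1}^K\|P_k\|_F .$$

Here $\beta_{\rm reg}>0$ and $\mathcal L(Z)=\frac1n\sum_i\ell(z_i,y_i)$, where each $\ell(\cdot,y)$ is finite, nonnegative and convex. The dual value and the duality gap are

$$D^*=\max\{-\mathcal L^*(-\Lambda):\|\Phi(\omega)^\top\Lambda\|_F\le\beta_{\rm reg}\text{ for all }\omega\},\qquad \Delta_K=p^K-D^*.$$

Only finitely many matrices $\Phi(\omega)$ occur. By Fenchel duality, $D^*$ is the value of the group Lasso with one block for each of them, so $D^*=\min_Kp^K$.

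We write $\mathcal L_0=\mathcal L(0)$ and $\lambda=\beta_{\rm reg}/\sqrt m$. The latter is the regularization coefficient in the finite convex programs of Anonymous (2026).

### 3.2 Sparse Mixtures of Subnetworks

For $K\ge2$ put

$$\varepsilon_K=\min\Big\{\frac4K,\ \ C\,\frac{(\log K)^{6q}}{K^{1+1/\nu}}\Big\},$$

where $C$ is a sufficiently large constant depending only on $d$, $m_1$ and $T$.

**Theorem 3.1** (Sparsification). *Let $\omega_1,\dots,\omega_M$ be witnesses, and let $s_k(x)\in\{0,1\}^{m_1\times T}$ be the array of first-layer spikes of $\omega_k$ on $x$. Define $G_k\in\mathbb R^{n\times n}$ by*

$$G_k(i,j)=F_k\big(s_k(x_i),s_k(x_j)\big),$$

*where the $F_k$ are arbitrary functions into $[-1,1]$. For every probability vector $\mu\in\mathbb R^M$ and every $K\ge2$, there is a probability vector $\mu'$ with at most $K$ nonzero entries such that*

$$\Big\|\sum_k(\mu'_k-\mu_k)G_k\Big\|_F^2\le n^2\varepsilon_K .$$

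Appendix A contains the proof. Two features of the statement matter for duality. Total mass is preserved exactly, so the regularizer will not change. And the objects being approximated are kernels, which do not involve the output dimension.

### 3.3 Recurrent Threshold Networks and LIF-SNNs

**Theorem 3.2** (Duality gap at every width). *For each of the three families, every dataset and every $K\ge2$, the following hold.*

1. *If each $\ell(\cdot,y_i)$ has a $\kappa$-Lipschitz gradient, then $\Delta_K\le\kappa^2\mathcal L_0^3\lambda^{-4}\varepsilon_K$. For scalar outputs, also $\Delta_K\le\frac12\kappa\mathcal L_0^2\lambda^{-2}\varepsilon_K$.*
2. *If each $\ell(\cdot,y_i)$ is $\rho$-Lipschitz, then $\Delta_K\le\rho^2\mathcal L_0\lambda^{-2}\sqrt{\varepsilon_K}$. For scalar outputs, also $\Delta_K\le\rho\mathcal L_0\lambda^{-1}\sqrt{\varepsilon_K}$.*
3. *If $K\ge nd_{\rm out}$, then $\Delta_K=0$.*

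Appendix B contains the proof. Part 3 is the known zero-gap theorem, with the routine saving of one subnetwork. Parts 1 and 2 are new. Given $\lambda$ and $\mathcal L_0$, they do not depend on $n$, $d_{\rm out}$, the depth, or any width after the first.

The proof uses the later layers only as a map from first-layer spike arrays to $\{0,1\}^m$. The theorem therefore also holds when these layers are gated or use attention.

### 3.4 Parameter Reconstruction with $K$ Subnetworks

Start from a convex optimum. For each active witness let $G_k=\Phi(\omega_k)\Phi(\omega_k)^\top/m$, and let $\mu$ be the probability vector proportional to the norms $\|P_k\|_F$. Set $\mu'=\mu$ and $N=\lfloor K/2\rfloor+1$. Call $k$ *free* if $0<\mu'_k<2/K$. While at least $N$ indices are free, do the following.

1. Choose any $N$ free indices.
2. Among unit vectors $u$ supported on them with $\sum_ku_k=0$, find one minimizing $\|\sum_ku_kG_k\|_F$.
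3. Move $\mu'$ along $u$ or $-u$ until one of these coordinates reaches $0$ or $2/K$. Choose the sign at random so that the move has mean zero.

Finally, replace $P_k$ by $(\mu'_k/\mu_k)P_k$.

Each iteration solves an eigenvalue problem of order at most $N$ and removes a free index. The proofs show that the output has at most $K$ subnetworks and meets the first bounds in parts 1 and 2 in expectation. They apply unchanged to a sampled set of witnesses, with $D^*$ replaced by the optimum over that set.

## 4 Analysis of Sharpness

**Theorem 4.1** (Lower bounds). *Fix an architecture in one of the three families, with scalar output, and let $0<\lambda\le\frac12$. Let $r$ be an integer with $1\le r\le m_1$ and $2r+1\le T$, where $r=1$ if $L=2$. For all large $K$ there are datasets with labels in $[0,2]$ such that*

1. *for the squared loss $\frac12(z-y)^2$,*
$$\Delta_K\ge c\,K^{-1-1/\nu}(\log K)^{(r-2)(1+1/\nu)};$$
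2. *for the absolute loss $|z-y|$,*
$$\Delta_K\ge c\,(K\log K)^{-1/2-1/(2\nu)}.$$

*Here $c>0$ depends only on the architecture. In part 2, and in part 1 with $r=1$, the dataset has $O(K\log K)$ samples.*

Appendix C contains the proof. Let $\overline\Delta_K$ be the supremum of $\Delta_K$ for the squared loss over all datasets with labels in $[0,2]$. Theorems 3.2 and 4.1 immediately give the following.

**Corollary 4.2.** *Fix $\lambda\in(0,\frac12]$ and an architecture with $T\ge3$. Then $\overline\Delta_K=\widetilde\Theta(K^{-1-1/\nu})$. For LIF-SNNs with $L\ge3$, $m_1\ge3$ and $T\ge2m_1+1$, and all large $K$,*

$$c\,(\log K)^{m_1-2}\ \le\ K^{1+1/\nu}\,\overline\Delta_K\ \le\ C\,(\log K)^{6(d+3)m_1}.$$

**Depth, horizon and width.** None of these changes the power of $K$. For fixed $d$, in the regime of the last display, the remaining factor is $(\log K)^{\Theta(m_1)}$. In particular, the logarithm-free rate known for single halfspaces is false for deep SNNs.

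**Leak.** Training the leaks changes the exponent from $1+1/d$ to $1+1/(d+1)$, however many leaks are trained.

**Size of training set.** The rate remains sharp for $K$ as large as a constant times $n/\log n$, although the gap vanishes at $K=n$.

## 5 Conclusion

For parallel recurrent threshold networks and LIF-SNNs with smooth losses, the worst-case number of subnetworks needed for duality gap $\varepsilon$ is $\widetilde\Theta(\varepsilon^{-\nu/(\nu+1)})$. The exponent is set by the number of input channels and by whether the leaks are trained.

**Limitations.** The constant our proof gives in the second term of $\varepsilon_K$ is at least exponential in $m_1T$, so the gain over $4/K$ is asymptotic in $K$. The powers of $\log K$ in the upper and lower bounds differ. We treat final-time readout only. The pruning procedure starts from a convex optimum and does not make the complete convex program easier to solve. We report no experiments.

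# Appendix

We use four standard facts from real algebraic geometry.

- **(F1)** For any $s$ finite subsets of $\mathbb R^\nu$ there is a nonzero polynomial $P$ of degree $O_\nu(s^{1/\nu})$ such that each of $\{P>0\}$ and $\{P<0\}$ contains at most half of each subset. This is the polynomial ham-sandwich theorem; see Guth & Katz (2015).
- **(F2)** If $P$ has degree at most $D\ge1$ on $\mathbb R^\nu$, then $\{P\ne0\}$ has $O_\nu(D^\nu)$ connected components (Warren, 1968).
- **(F3)** Any $M$ polynomials of degree at most $D$ in $W$ variables realize $O_{D,W}(M^W)$ sign vectors in $\{-,0,+\}^M$ (Pollack & Roy, 1993).
- **(F4)** Projections of semialgebraic sets are semialgebraic. The fibres in $\mathbb R$ of a fixed semialgebraic subset of $\mathbb R^W\times\mathbb R$ are unions of a uniformly bounded number of points and intervals (Bochnak et al., 1998).

## A Proof of Theorem 3.1

In this appendix, constants depend only on $d,m_1,T$, and $a=1-1/\nu$.

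A *test* is a matrix with finitely many rows $x$ and columns $k\in[N]$, of the form

$$E(x,k)=\mathbb I\{c_k+\langle w_k,z_x(\beta_k)\rangle\ge0\}.$$

Here $c_k,\beta_k\in\mathbb R$, $w_k\in\mathbb R^d$, and $z_x:\mathbb R\to\mathbb R^d$ is a polynomial map of degree less than $T$. When $\nu=d$ we require $z_x$ to be constant. The all-ones matrix is a test.

### A.1 Spike arrays as short products of tests

**Lemma A.1.** *Fix $N$ witnesses and $s\in\{0,1\}^{m_1\times T}$. On the training inputs, $\mathbb I\{s_k(x)=s\}$ is a sum of at most $C$ terms $\alpha(x)\prod_{i=1}^qE_i(x,k)$, where $|\alpha|\le C$ and the $E_i$ are tests.*

*Proof.* Compute the pre-activation of first-layer neuron $j$ at time $t$ as if the earlier spikes were given by $s$. For an LIF neuron with parameters $(w,\beta,R,U^0)$ it is

$$\Big\langle w,\sum_{\tau=1}^t\beta^{t-\tau}x^\tau\Big\rangle+\beta^tU^0-R\sum_{\tau=1}^{t-1}\beta^{t-1-\tau}s_j^\tau .$$

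For a recurrent threshold neuron it is $\langle w,x^t\rangle+\langle w_{\rm rec},s^{t-1}\rangle$. Let $e_j^t$ be the indicator that this quantity is nonnegative. Collecting the terms that do not involve $x$ into $c_k$ shows that $e_j^t$ is a test. By induction on $t$, we have $s_k(x)=s$ exactly when $e_j^t=s_j^t$ for all $j,t$.

Fix $j$, $x$ and the leak. The $T$ pre-activations are linear forms in $r$ parameters, where $r=d+2$ for LIF and $r=d+m_1$ otherwise. Let $\Sigma\subseteq\{0,1\}^T$ be the set of vectors $(e_j^t)_t$ obtained as these parameters range over $\mathbb R^r$.

Any set $I$ of $r+1$ times gives a linear dependence among the forms, and we may assume that some coefficient is negative. The pattern $b\in\{0,1\}^I$ that equals $1$ exactly at the nonnegative coefficients cannot occur, since it would make the vanishing combination positive. Hence $\prod_{t\in I}(e_j^t-1+b_t)=0$ on $\Sigma$. This expresses each multilinear monomial of degree $r+1$ through monomials of lower degree.

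On $\Sigma$, the indicator of $(e_j^t)_t=(s_j^t)_t$ is therefore a polynomial of degree at most $r$ in the $e_j^t$. Fix one such polynomial for each $\Sigma$ and each target. There are boundedly many choices, so all coefficients are bounded by $C$.

Unless the leak is trained, $\Sigma$ depends only on $x$, and so do the coefficients. If the leak is trained, the set of $(x,\beta)$ that produce a given $\Sigma$ is semialgebraic by (F4). Again by (F4), each coefficient is then a step function of $\beta$ with at most $C$ pieces for each $x$. On the finite set of leaks that occur, it equals a sum of at most $C$ terms $\alpha(x)\mathbb I\{\beta\ge b(x)\}$ with $|\alpha|\le C$. This last indicator is one more test, with $c_k$ equal to the leak and $w_k$ constant.

Multiplying over the $m_1$ neurons, and padding with all-ones tests, proves the lemma. ∎

### A.2 Canonical sets

**Lemma A.2.** *For every test there is a family of nonempty subsets of $[N]$ such that*

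1. *each column belongs to at most $C\log(2N)$ members;*
2. *the support of each row is a disjoint union of members $A$ with $\sum|A|^a\le CN^a\log^2(2N)$.*

*Proof.* Increasing every $c_k$ slightly makes all comparisons strict without changing the matrix. All parameters may then be perturbed, so we may assume that the last coordinate of each $w_k$ is nonzero. Rescale $(w_k,c_k)$ to make it $\pm1$, and treat the two signs separately.

A column is now a point $(\xi_k,c_k)\in\mathbb R^{\nu-1}\times\mathbb R$. Here $\xi_k$ lists the other coordinates of $w_k$, together with $\beta_k$ when $\nu=d+1$. Each row has support $\{k:c_k+g(\xi_k)>0\}$ for a polynomial $g$ of degree at most $T$. If $\nu=1$, sort the $c_k$ and take the dyadic intervals. From now on let $\nu\ge2$.

After another perturbation, the coordinates of the points are algebraically independent over $\mathbb Q$. A nonzero polynomial of degree at most $D$ then vanishes at fewer than $\binom{D+\nu}{\nu}$ of the points. Indeed, the determinant of the monomials evaluated at that many points is a nonzero integer polynomial in their coordinates.

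*The hierarchy.* By (F1), choose $P_j$ of degree $O(2^{j/\nu})$ that bisects the points in each of the $2^{j-1}$ strict sign classes of $P_1,\dots,P_{j-1}$. The product $Q_j=P_1\cdots P_j$ has degree $O(2^{j/\nu})$. Call the components of $\{Q_j\ne0\}$ the *cells of level $j$*, with $Q_0=1$. Under inclusion between consecutive levels they form a tree. For some constant $C_1\ge1$:

- each cell of level $j$ contains at most $N2^{-j}$ points;
- level $j$ has at most $C_12^j$ cells, by (F2);
- $Q_j$ vanishes at no more than $C_12^j$ of the points;
- any graph $\{c=-g(\xi)\}$ with $\deg g\le T$ meets at most $C_12^{ja}$ cells of level $j$.

For the last item, apply (F2) to $Q_j(\xi,-g(\xi))$ on $\mathbb R^{\nu-1}$. Each component of its nonzero set lifts into a single cell.

*Bounding the branching.* If $N<8C_1$, use singletons. Otherwise let $J\ge1$ be the largest integer with $C_12^J\le N/4$, so that $J\le\log N$ and $N2^{-J}<8C_1$. Call a cell of level $j<J$ *bad* if it has more than $8C_1J$ children. Level $j$ has at most $2^j/(4J)$ bad cells, and they contain at most $N/(4J)$ points.

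Set aside the points in bad cells and the zeros of $Q_J$. These number at most $N/2$. Call the other points *retained*. Put into the family every retained singleton and every nonempty retained part of a cell of level at most $J$. A retained point lies in at most $J+2$ members.

*Decomposing a row.* Say that a cell is *crossed* if it meets the graph of the row. For each retained point in the support, descend its chain of cells and select the retained part of the first uncrossed cell. If all cells down to level $J$ are crossed, select the singleton. The sign of $c+g(\xi)$ is constant on an uncrossed cell, so the selected sets partition the retained support.

A selected cell of level $j+1$ has a parent that is crossed and not bad. Level $j+1$ therefore contributes at most

$$8C_1J\cdot C_12^{ja}\cdot(N2^{-j})^a=8C_1^2JN^a$$

to $\sum|A|^a$. The singletons contribute at most $C_12^{Ja}\cdot8C_1\le8C_1^2N^a$. The total is $O(J^2N^a)$.

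Repeat the construction on the points set aside. Their number at least halves in each round and $a\ge\frac12$, so the contributions form a geometric series. Each point is used in only one round. ∎

**Lemma A.3.** *For an entrywise product of $r$ tests, Lemma A.2 holds with the two bounds replaced by $(C\log(2N))^r$ and $N^a(C\log^2(2N))^r$.*

*Proof.* Use induction on $r$. For each member $A$ of the family for the first $r-1$ tests, apply Lemma A.2 to the last test restricted to the columns in $A$. Take all the resulting sets. The number of members containing a column grows by a factor of at most $C\log(2N)$.

To decompose a row, first decompose it for the first $r-1$ tests. Then replace each part $A$ by the decomposition of its intersection with the support of the last test. This replaces $|A|^a$ by at most $C|A|^a\log^2(2N)$. ∎

### A.3 A nearly vanishing combination

**Lemma A.4.** *For any $N\ge2$ of the matrices $G_k$ in Theorem 3.1, there is a unit vector $u\in\mathbb R^N$ with $\sum_ku_k=0$ and*

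$$n^{-2}\Big\|\sum_ku_kG_k\Big\|_F^2\le\eta_N:=\min\{2,\ CN^{-1/\nu}\log^{6q}(2N)\}.$$

*Proof.* The vector $(1,-1,0,\dots,0)/\sqrt2$ gives the bound $2$. For the other bound, index rows by pairs $\mathbf x=(x_i,x_j)$ and write

$$G_k(\mathbf x)=\sum_{s,s'}F_k(s,s')\,\mathbb I\{s_k(x_i)=s\}\,\mathbb I\{s_k(x_j)=s'\}.$$

By Lemma A.1,

$$G_k(\mathbf x)=\sum_{\tau=1}^H\alpha_\tau(\mathbf x)\,b_\tau(k)\,\Pi_\tau(\mathbf x,k),$$

where $H\le C$, $|\alpha_\tau|\le C$, $|b_\tau|\le1$, and each $\Pi_\tau$ is a product of $2q$ tests. Let $\mathcal C_\tau$ be the family that Lemma A.3 gives for $\Pi_\tau$.

Call a member *large* if its size exceeds $h=4H(C\log(2N))^{2q}$, with $C$ as in Lemma A.3. Counting incidences between columns and members shows that the $H$ families have at most $N/4$ large members in total.

Let $V$ be the space of vectors $u$ that satisfy $\sum_ku_k=0$ and

$$\sum_{k\in A}b_\tau(k)u_k=0\quad\text{for every $\tau$ and every large }A\in\mathcal C_\tau.$$

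Then $\dim V\ge3N/4-1\ge N/4$.

In the decomposition of a row of $\Pi_\tau$, the members that are not large cover at most

$$h^{1/\nu}\sum|A|^a\le CN^a\log^{6q}(2N)$$

columns. The large members contribute nothing when $u\in V$. Hence for each $\mathbf x$ there is a vector $v_{\mathbf x}$ with

$$\sum_ku_kG_k(\mathbf x)=\langle v_{\mathbf x},u\rangle\quad(u\in V),\qquad \|v_{\mathbf x}\|_2^2\le CN^a\log^{6q}(2N).$$

Sum $\langle v_{\mathbf x},u\rangle^2$ over an orthonormal basis of $V$ and average over $\mathbf x$. By Bessel's inequality, some basis vector has average at most $4CN^{a-1}\log^{6q}(2N)$. ∎

### A.4 Rounding

*Proof of Theorem 3.1.* Run the iteration of §3.4. It keeps $\mu'$ a probability vector. Each step removes a free index and creates none, so it stops after at most $M$ steps. At that point at most $K/2$ indices are free, and at most $K/2$ have weight at least $2/K$. So at most $K$ weights are nonzero.

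By Lemma A.4, every increment $\delta$ satisfies $n^{-2}\|\sum_k\delta_kG_k\|_F^2\le\eta_N\|\delta\|_2^2$. The increments are martingale differences, so

$$n^{-2}\,\mathbb E\Big\|\sum_k(\mu'_k-\mu_k)G_k\Big\|_F^2\le\eta_N\,\mathbb E\|\mu'-\mu\|_2^2 .$$

Only initially free coordinates move. Each ends in $[0,2/K]$ and has mean $\mu_k$, so its variance is at most $2\mu_k/K$. The right side is thus at most $2\eta_N/K\le\varepsilon_K$. ∎

## B Proof of Theorem 3.2

Put $\Psi=\Phi/\sqrt m$ and $V=\sqrt m\,P$. The group Lasso with value $D^*$ becomes

$$\min\ \mathcal L\Big(\sum_k\Psi_kV_k\Big)+\lambda\sum_k\|V_k\|_F.$$

It has a minimizer, since $\mathcal L\ge0$ and the penalty is coercive. Keep its nonzero blocks, let $Z^*$ be its prediction, and put $\Gamma=\sum_k\|V_k\|_F$. Comparison with the zero network gives $\Gamma\le\mathcal L_0/\lambda$ and $\mathcal L(Z^*)\le\mathcal L_0$. We may assume $\Gamma>0$. Set $\mu_k=\|V_k\|_F/\Gamma$.

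The optimality conditions give $\Lambda$ with $-\Lambda\in\partial\mathcal L(Z^*)$ and

$$\|\Psi_k^\top\Lambda\|_F=\lambda,\qquad V_k=\frac{\Gamma\mu_k}{\lambda}\Psi_k^\top\Lambda .$$

Let $G_k=\Psi_k\Psi_k^\top$. Its entries lie in $[0,1]$ and are functions of the two first-layer spike arrays, so Theorem 3.1 applies.

For any $\mu'\ge0$, the readouts $(\mu'_k/\mu_k)V_k$ have penalty $\lambda\Gamma\sum_k\mu'_k$. Their prediction $Z'$ satisfies

$$Z'=\frac\Gamma\lambda\sum_k\mu'_kG_k\Lambda,\qquad\langle\Lambda,Z'\rangle=\lambda\Gamma\sum_k\mu'_k. \tag{1}$$

Take $\mu'$ from Theorem 3.1. The penalty is unchanged, so $\Delta_K\le\mathcal L(Z')-\mathcal L(Z^*)$. By (1),

$$\langle\Lambda,Z'-Z^*\rangle=0,\qquad\|Z'-Z^*\|_F^2\le\Gamma^2\lambda^{-2}n^2\varepsilon_K\|\Lambda\|_F^2. \tag{2}$$

*Smooth losses.* The gradient of $\mathcal L$ is $\kappa/n$-Lipschitz and $\mathcal L\ge0$. Hence $\|\Lambda\|_F^2\le2\kappa\mathcal L(Z^*)/n$. The linear term vanishes by (2), so

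$$\Delta_K\le\frac\kappa{2n}\|Z'-Z^*\|_F^2\le\kappa^2\mathcal L_0\Gamma^2\lambda^{-2}\varepsilon_K\le\kappa^2\mathcal L_0^3\lambda^{-4}\varepsilon_K .$$

*Lipschitz losses.* The function $\mathcal L$ is $\rho/\sqrt n$-Lipschitz, so $\|\Lambda\|_F\le\rho/\sqrt n$. Therefore

$$\Delta_K\le\frac\rho{\sqrt n}\|Z'-Z^*\|_F\le\rho^2\Gamma\lambda^{-1}\sqrt{\varepsilon_K}\le\rho^2\mathcal L_0\lambda^{-2}\sqrt{\varepsilon_K}.$$

*Scalar outputs.* The vectors $v_k=\Psi_kV_k/\|V_k\|_2$ have entries in $[-1,1]$. Apply Theorem 3.1 to the matrices $v_k\mathbf 1^\top$ instead. Identity (1) still holds, and now $\|Z'-Z^*\|_2^2\le n\Gamma^2\varepsilon_K$. Inserting this in the first inequality of each of the last two displays gives the scalar bounds.

*Zero gap.* By Carathéodory's theorem for cones, some $\mu'\ge0$ with at most $nd_{\rm out}$ nonzero entries has $Z'=Z^*$. Then (1) forces $\sum_k\mu'_k=1$, so the objective is unchanged. ∎

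## C Proof of Theorem 4.1

Constants may now depend on the whole architecture. Let $Q\ge2$ be a power of two, and let

$$\mathcal G=\{0,1/Q,\dots,(Q-1)/Q\}^\nu.$$

Inner products and norms of functions on $\mathcal G$ and $\mathcal G^r$ use the uniform probability measure.

### C.1 The spectrum of halfspaces

Let $h_{\theta,b}(z)=\mathbb I\{\langle\theta,z\rangle\ge b\}$, with $(\theta,b)$ uniform on $\mathbb S^{\nu-1}\times[-\sqrt\nu-1,\sqrt\nu+1]$. Define $\mathcal Af=\mathbb E[\langle f,h_{\theta,b}\rangle h_{\theta,b}]$ for functions $f$ on $\mathcal G$.

**Lemma C.1.** *For $1\le i\le Q^\nu$, the $i$-th largest eigenvalue of $\mathcal A$ is at least $c\,i^{-1-1/\nu}$.*

*Proof.* Let $J\le Q$ be a power of two. Split $\mathcal G$ into $J^\nu$ congruent cubes, and let $f$ take a constant value $f_y$ on the cube indexed by $y\in\{0,\dots,J-1\}^\nu$. Then

$$\hat f(\xi):=Q^{-\nu}\sum_zf(z)e^{-\mathrm i\langle\xi,z\rangle}=D(\xi)\,J^{-\nu}\sum_yf_ye^{-\mathrm i\langle\xi,y\rangle/J},$$

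where

$$|D(\xi)|=\prod_j\Big|\frac{\sin(\xi_j/2J)}{(Q/J)\sin(\xi_j/2Q)}\Big|\ge(2/\pi)^\nu\quad\text{on }[-\pi J,\pi J]^\nu.$$

Put $\delta=1/(J\sqrt\nu)$. This cube lies in the ball of radius $\pi/\delta$, so Parseval's identity gives

$$\int_{|\xi|\le\pi/\delta}|\hat f(\xi)|^2\,d\xi\ge c\|f\|^2 .$$

Let $F_\theta(b)=\langle f,h_{\theta,b}-h_{\theta,b+\delta}\rangle$. For $0<\tau\le\pi/\delta$, its Fourier transform satisfies

$$|\hat F_\theta(\tau)|=|\hat f(\tau\theta)|\,\frac{2\sin(\tau\delta/2)}\tau\ge\frac{2\delta}\pi|\hat f(\tau\theta)|.$$

Polar coordinates and Plancherel's theorem now give

$$\|f\|^2\le C\delta^{-\nu-1}\,\mathbb E_\theta\int F_\theta(b)^2\,db\le CJ^{\nu+1}\langle f,\mathcal Af\rangle .$$

The last step uses that $F_\theta$ vanishes outside $[-\sqrt\nu-\delta,\sqrt\nu]$ and that $\delta\le1$.

These functions $f$ form a space of dimension $J^\nu$. Apply the min–max principle with the least power of two $J$ for which $J^\nu\ge i$. ∎

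### C.2 Realizing products of halfspaces

Call a function on $\mathcal G$ an *upper halfspace* if it equals $\mathbb I\{\varphi>0\}$ for some

$$\varphi(z)=z_\nu-\sum_{i<\nu}a_iz_i-b$$

that has no zero on $\mathcal G$. The constants $0$ and $1$ are upper halfspaces. After a small perturbation of $(\theta,b)$, each $h_{\theta,b}$ is seen to be an upper halfspace or one minus an upper halfspace.

Fix one $\varphi$ for each of the finitely many upper halfspaces. Choose $z^\circ=(0,\dots,0,H)\notin\mathcal G$ with $H$ so large that all these $\varphi$ are positive there. Every upper halfspace then extends to $\mathcal G^\circ=\mathcal G\cup\{z^\circ\}$ with value $1$ at $z^\circ$.

**Lemma C.2.** *There is an encoding of tuples $(z^1,\dots,z^r)\in(\mathcal G^\circ)^r$ as input sequences with the following property. For any upper halfspaces $h_1,\dots,h_r$, some witness makes all $m$ final spikes equal to $\prod_jh_j(z^j)$.*

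*Proof.* To each $\varphi$ associate $w=(-a_1,\dots,-a_{d-1},1)$. Write $\varphi_j,b_j,w_j$ for the data of $h_j$, and $e_d$ for the last basis vector of $\mathbb R^d$. There are finitely many tuples and halfspaces, so the small $\delta$ and large $M$ below can be chosen uniformly.

Unused first-layer neurons get zero outgoing weights. If $L=2$, then $r=1$, and every first-layer neuron is built as neuron 1 is below.

*Recurrent threshold networks.* Let $t_j=T-r+j$. Use the input $0$ up to time $T-r$, the input $z^j-Me_d$ at time $t_j$ for $j<r$, and the input $z^r-3Me_d$ at time $T$.

Neuron $j\le r$ has input weight $w_j$ and receives the recurrent weight $M-b_j$ from its *predecessor*, neuron $\max\{j-1,1\}$. Neuron $r$ receives a further weight $2M$ from itself.

For large $M$, all these neurons fire up to time $T-r$, and neuron $r$ fires at every $t<T$. At time $t_j$, the pre-activation of neuron $j$ is $\varphi_j(z^j)$ if its predecessor fired at time $t_j-1$, and it is negative otherwise. So neuron $r$ has the spike train $(1,\dots,1,\prod_jh_j(z^j))$. A neuron with weight $1$ from such a train and self-weight $-\frac12$ reproduces it. Use this for every neuron in every later layer.

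*LIF networks, first layer.* Encode a point $z$ by two consecutive inputs $x',x''$. For prescribed leaks take

$$x'=e_d,\qquad x''=\delta z+3e_d.$$

For trained leaks take

$$x'=(1+z_d)e_d,\qquad x''=\delta(z_1,\dots,z_{d-1},z_{d+1})+(3-z_d/2)e_d,$$

and give the neuron for $\varphi$ the leak $\beta=\frac12-\delta a_d$. In both cases, direct expansion gives

$$\beta\langle w,x'\rangle+\langle w,x''\rangle=\vartheta+\delta\varphi(z),\qquad\vartheta:=\beta+3+\delta b .$$

Fix $\delta>0$ so small that $\beta\in(0,1)$, $\vartheta>2$ and $\langle w,x''\rangle>0$ always hold. Note that $1\le\langle w,x'\rangle<2$.

Let $t_j=T-2(r-j)$. At times $t_j-1$ and $t_j$, supply $M^j$ times the encoding of $z^j$. All other inputs are zero, including the first, because $T\ge2r+1$. Neuron $j\le r$ has input weight $w_j$, initial potential $0$, and reset $R=\beta^{2-t_j}M^j\vartheta$, where $\beta$ and $\vartheta$ are its own values.

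This neuron fires at time 1. Until it fires again, its potential at time $t\ge2$ is

$$\sum_{\tau\le t}\beta^{t-\tau}\langle w_j,x^\tau\rangle-\beta^{t-t_j}M^j\vartheta .$$

Divide by $M^j$ and let $M\to\infty$. The limit is $-\beta^{t-t_j}\vartheta<0$ for $t\le t_j-2$. It is $\langle w_j,x'\rangle-\vartheta/\beta<0$ for $t=t_j-1$, and $\delta\varphi_j(z^j)\neq0$ for $t=t_j$.

During the pair of steps that carries $z^i$ with $i>j$, the positive inputs of order $M^i$ dominate all earlier inputs and all resets. For large $M$ the spike train is therefore

$$(1,0,\dots,0,h_j(z^j),1,\dots,1),\qquad\text{with }h_j(z^j)\text{ at time }t_j. \tag{3}$$

*LIF networks, later layers.* Give a second-layer neuron with leak $\beta\in(0,1)$ the initial potential $0$ and the weight $\beta^{t_j-T}$ from neuron $j\le r$. Its input $I^t$ is nonnegative, so it fires at time 1. Until it fires again, its potential at time $t\ge2$ is

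$$\widetilde U^t=\sum_{\tau\le t}\beta^{t-\tau}I^\tau-R\beta^{t-2}.$$

By (3), $\widetilde U^T=\sum_jh_j(z^j)+c_0-R\beta^{T-2}$, where $c_0\ge0$ does not depend on the tuple. Choose $R>0$ so that

$$\widetilde U^T=\sum_jh_j(z^j)-r+\tfrac12.$$

Since $I^T\ge h_r(z^r)$, for $2\le t<T$ we have

$$\beta^{T-t}\widetilde U^t\le\widetilde U^T-h_r(z^r)\le-\tfrac12 .$$

The spike train is thus $(1,0,\dots,0,\prod_jh_j(z^j))$. This has the form (3) with $r=1$, so the same construction carries it to every neuron of every later layer.

If the resets are prescribed, multiply the input weights and the reset of each neuron by a common positive factor. This leaves all spikes unchanged. ∎

### C.3 A mixture that is hard to approximate

Identify $\mathcal G^r$ with its $n_0=Q^{\nu r}$ encoded inputs. Let $\mathcal N_K$ be the set of predictions of $K$-parallel networks on them, with no restriction on the readouts. Let $\mathcal H$ be the convex hull of the products $\prod_jh_j(z^j)$ of upper halfspaces.

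**Lemma C.3.** *For large $K$ one can choose $Q$ with $Q^\nu\asymp K(\log K)^{2-r}$ so that some $g\in\mathcal H$ has $L^2$ distance at least $cQ^{-(\nu+1)/2}$ from $\mathcal N_K$. If $r=1$, the same holds for the $L^1$ distance.*

*Proof.* *A large ball.* The eigenvalues of $\mathcal B=\mathcal A^{\otimes r}$ are products of eigenvalues of $\mathcal A$. Let $V$ be spanned by the tensor eigenvectors with indices $i_1\cdots i_r\le Q^\nu$. Summing $\lfloor Q^\nu/(i_1\cdots i_{r-1})\rfloor$ over $i_1,\dots,i_{r-1}\le Q^{\nu/r}$ gives

$$N:=\dim V\ge cQ^\nu(\log Q)^{r-1}.$$

By Lemma C.1, all eigenvalues on $V$ are at least $\gamma^2$, where $\gamma=cQ^{-(\nu+1)/2}$.

Let $h$ be a tensor product of $r$ independent random halfspaces. Every $f\in V$ with $\|f\|\le\gamma$ satisfies

$$f=\mathbb E[\langle\mathcal B^{-1}f,h\rangle h],\qquad\mathbb E|\langle\mathcal B^{-1}f,h\rangle|\le\langle f,\mathcal B^{-1}f\rangle^{1/2}\le1 .$$

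Each $h$ is a signed sum of at most $2^r$ products of upper halfspaces, and $0\in\mathcal H$. Hence

$$f=2^r(g_+-g_-)\qquad\text{for some }g_\pm\in\mathcal H. \tag{4}$$

*Counting networks.* For each input and each candidate spike history of a whole subnetwork, every pre-activation is a polynomial of degree at most $T+1$ in the witness. The signs of these $O(n_0)$ polynomials determine $\Phi(\omega)$. By (F3), there are at most $Q^C$ feature matrices. So $\mathcal N_{2K}$ is a union of at most $Q^{CK}$ subspaces, each of dimension at most $2Km$.

*A distant vector.* Let $\zeta$ be a standard Gaussian vector in $V$. For the orthogonal projection $\Pi$ onto one of these subspaces, $\mathbb E\,e^{\|\Pi\zeta\|^2/4}\le2^{Km}$. The inequalities of Markov and Chebyshev give

$$\Pr(\|\Pi\zeta\|^2\ge N/4)\le2^{Km}e^{-N/16},\qquad\Pr(\|\zeta\|^2\le N/2)\le8/N .$$

If $N\ge C_2K\log Q$ with $C_2$ large, some $\zeta$ avoids all these events. Then $f=\gamma\zeta/\|\zeta\|$ has distance at least $\gamma/\sqrt2$ from $\mathcal N_{2K}$.

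Choose $Q$ so that $Q^\nu$ is within a factor $2^\nu$ of $C_3K(\log K)^{2-r}$, with $C_3$ large. For large $K$ we have $\log Q\asymp\log K$, and the condition on $N$ holds.

Since $2^r(\mathcal N_K-\mathcal N_K)\subseteq\mathcal N_{2K}$, identity (4) shows that one of $g_\pm$ has distance at least $2^{-r-1}\gamma/\sqrt2$ from $\mathcal N_K$.

*The $L^1$ statement.* If $r=1$, then $V$ is the whole space and $N=n_0$. By Sauer's lemma, each subspace above realizes at most $(n_0+1)^{2Km}$ patterns of nonnegative coordinates. So $\mathcal N_{2K}$ realizes at most $Q^{CK}$ patterns.

A uniformly random sign vector differs from a given pattern in fewer than $n_0/4$ places with probability at most $e^{-n_0/8}$. For $C_2$ large, some sign vector therefore differs from every pattern in at least $n_0/4$ places. Multiplying it by $\gamma$ gives a function $f$ with $\|f\|=\gamma$ at $L^1$ distance at least $\gamma/4$ from $\mathcal N_{2K}$. Apply (4) as before. ∎

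### C.4 From approximation error to duality gap

Take $g$ from Lemma C.3. The dataset consists of the $n_0$ inputs from $\mathcal G^r$, labelled by $g\in[0,1]$, together with $n_0$ copies of the *anchor* input that encodes $(z^\circ,\dots,z^\circ)$.

Consider any network, with prediction $f$ on $\mathcal G^r$ and $f_0$ at the anchor. By the Cauchy–Schwarz inequality, its penalty is at least $\lambda|f_0|$.

On the other hand, write $g$ as a convex combination of products of upper halfspaces, with weights $\mu_k$. Realize each product by Lemma C.2 and give it the readout $(\mu_k/m)\mathbf 1$. This *reference network* has $f=g$, $f_0=1$ and penalty exactly $\lambda$.

*Squared loss.* Give the anchor the label $1+2\lambda\le2$. Every network has objective at least

$$\tfrac14\|f-g\|^2+\tfrac14(f_0-1-2\lambda)^2+\lambda|f_0|\ \ge\ \tfrac14\|f-g\|^2+\lambda+\lambda^2 .$$

The reference network has objective $\lambda+\lambda^2$, which is therefore $D^*$. Hence

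$$\Delta_K\ge\tfrac14\operatorname{dist}(g,\mathcal N_K)^2\ge cQ^{-\nu-1}\ge c'\big(K(\log K)^{2-r}\big)^{-1-1/\nu}.$$

*Absolute loss.* Take $r=1$, use the $L^1$ statement of Lemma C.3, and give the anchor the label $1$. Since $\lambda\le\frac12$, every network has objective at least

$$\tfrac12\|f-g\|_1+\tfrac12|f_0-1|+\lambda|f_0|\ \ge\ \tfrac12\|f-g\|_1+\lambda .$$

The reference network shows that $D^*=\lambda$. Hence

$$\Delta_K\ge cQ^{-(\nu+1)/2}\ge c'(K\log K)^{-1/2-1/(2\nu)}.$$

For $r=1$ the dataset has $2Q^\nu=O(K\log K)$ samples. ∎
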